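# Exact Updating of Binary Credal Polytrees in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2U algorithm of Fagiuoli and Zaffalon computes exact posterior intervals in a polytree with binary variables and interval probabilities. With $n$ nodes, at most $d$ parents per node and explicit tables of $b$-bit numbers, it costs $4^d n^2 b$ bit operations, up to polylogarithmic factors. This paper lowers the cost to $O(d^2 2^d nb\log^3(nb))$. In this time the interval of any chosen node is obtained as a pair of exact fractions, and the intervals of all nodes are correctly rounded to $b$ bits. In the worst case over networks with these parameters, the bound is optimal up to a polylogarithmic factor. For the same networks, with no bound on the number of parents, all exact intervals are computed with $O(S\log S)$ arithmetic operations, where $S$ is the number of input intervals. They can also be computed in polylogarithmic time with polynomially many processors.

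## 1 Introduction

A credal network is a Bayesian network whose conditional distributions are only known to lie in given sets. Updating it means finding the least and the greatest posterior probability over all the compatible Bayesian networks.

The basic tractable case was found by Fagiuoli and Zaffalon [5]. Their algorithm, 2U, updates a polytree with binary variables by passing messages. Its number of arithmetic operations is linear when the number of parents is fixed. There is little room for larger variables, since updating is NP-hard in trees with a single ternary variable [11]. For this reason 2U has become the basis of approximate methods for general networks [1,3]; see [10] for a survey.

The cost of 2U has three sources. A message of a node with $d$ parents takes about $4^d$ operations, which is the square of the size of its table. Exact messages grow longer along the network, so the number of bit operations is quadratic even on a chain. Finally, the distributed running time is proportional to the longest path. The $4^d$ bound is still the one used in later work [3], and we know of no published improvement of any of the three.

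This paper improves all three, for the same class of networks. In the table, $\tilde O$ hides factors polylogarithmic in the input length.

| Resource | 2U | This paper |
|---|---|---|
| Arithmetic operations at a node | $O(4^d)$ per message | $O(d\,2^d)$ for all its messages |
| Bit operations for one exact interval | $\tilde O(4^d n^2 b)$ | $\tilde O(2^d nb)$ |
| Parallel time | linear in the longest path | polylogarithmic, with polynomially many processors |

The second line is the main result. For point probabilities, quadratic growth is avoided by multiplying matrices in a balanced order. With intervals, the matrices are not known in advance, since each is chosen by comparisons that involve a long incoming message. The new algorithm makes these comparisons exactly without computing most of the messages. It replaces the messages entering a part of the network by a linear functional, whose length depends on that part alone.

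Several tools are borrowed. The local computation applies Yates's method [15]. The rounding that preserves signs is that of Frank and Tardos [7], implemented here with fast continued fractions. Making decisions on short operands and then applying them in bulk is the idea of the half-gcd algorithm [14]; Bell and Schleimer [2] use a related approach for mapping class groups. The decomposition of the tree is a form of tree contraction [12], and logarithmic-time methods for point probabilities appear in [4,13]. The count of breakpoints in the parallel algorithm follows the halving argument of Gusfield [8].

Section 2 fixes the notation. Section 3 recalls 2U and speeds up its local computation. Section 4 derives the new algorithm, and section 5 states the complexity bounds. Section 6 gives an example and section 7 discusses the limits of the results. The two longer proofs are in the appendix.

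## 2 Definitions and Notations

The network is a connected polytree with $n\ge2$ variables $X_i\in\{0,1\}$. Node $i$ has $d_i$ parents, and $d=\max_i d_i$. For every state $u$ of its parents, a closed interval for $P[X_i=1\mid u]$ is given. The number of intervals is $S=\sum_i2^{d_i}$.

The set $\wp$ consists of the joint distributions obtained by choosing a value in every interval independently. Given evidence $e$ on any set of nodes, the *posterior bounds* of node $i$ are the minimum and the maximum of
$$P[X_i=1\mid e]\qquad\text{over all } P\in\wp \text{ with } P[e]>0 .$$
Lemma 2 shows that they are attained. Endpoints equal to 0 or 1 are allowed. If $P[e]=0$ throughout $\wp$, the algorithms report this fact.

The endpoints at node $i$ are given as integers over a common denominator $Q_i$. Put
$$b_i=\max(1,\lceil\log_2Q_i\rceil),\qquad B=\sum_i b_i,\qquad Q=\prod_iQ_i\le2^B .$$
For $b$-bit binary fractions, $B=nb$. For arbitrary fractions, $Q_i$ can be the product of the denominators at node $i$, and then $B$ is at most the input length.

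Integers of $t$ bits are multiplied, or divided with remainder, in $M(t)=O(t\log t)$ bit operations [9].

**Definition 1.** A rational number $\tilde\alpha$ is *$p$-faithful* to $\alpha\in[0,1]$ if
$$\operatorname{sign}(\tilde\alpha-a/q)=\operatorname{sign}(\alpha-a/q)$$
for all integers $a,q$ with $1\le q\le2^p$ and $0\le a\le q$. Here and below, $\operatorname{sign}0=0$.

A $p$-faithful number gives the correct downward and upward roundings of $\alpha$ to $p$ bits. It equals $\alpha$ when the denominator of $\alpha$ is at most $2^p$.

## 3 Design of the Local Computation

### 3.1 Review of 2U

It is convenient to write 2U without divisions, on a tree $\mathcal T$ whose edges carry the variables [6]. The vertices of $\mathcal T$ are called *units*, and each holds a function of the variables on its edges. Node $i$ contributes the following units.

- A *table unit* has one edge for $X_i$ and one for each parent. It holds $Q_iP[x_i\mid u]$.
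- An *evidence unit* is a leaf. It holds the indicator of the observed value of $X_i$, or $(1,1)$ if $X_i$ is not observed.
- A *query unit* is a leaf holding $(1,1)$.
- *Equality units* have degree three and hold the indicator that their three edges agree. They form a tree that joins the above units and the table units of the children of $i$.

There are fewer than $5n$ units, each of degree at most $d+2$.

Take a directed edge of $\mathcal T$. What lies on the side of the sender is said to be *behind* the edge. Choose admissible tables behind the edge, multiply the functions there, and sum over the internal edges. The result is a nonnegative vector $c=(c_0,c_1)$, called *feasible* for the edge. The feasible vectors entering the query unit of $i$ are
$$Q\,\big(P[X_i=0,e],\;P[X_i=1,e]\big),\qquad P\in\wp. \tag{1}$$
For $c\ne0$, write $\rho(c)=c_1/(c_0+c_1)$.

A *message* is a pair of vectors $(m^-,m^+)$, hence four numbers. To send a message along an edge, a unit forms *candidates*. A candidate is the vector obtained by multiplying and summing out after choosing one vector from the incoming message on each other edge. A table unit also chooses an *end table*:

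- towards $X_i$, it takes all lower endpoints or all upper endpoints;
- towards its $j$-th parent, it makes this choice separately for the rows with $u_j=0$ and for the rows with $u_j=1$.

Among the nonzero candidates, listed in a fixed order, $m^-$ is the first that minimizes $\rho$ and $m^+$ is the first that maximizes it. If all candidates vanish, both are zero. This *selection* requires only the signs of
$$c_0+c_1\qquad\text{and}\qquad c_0c'_1-c_1c'_0 \tag{2}$$
for candidates $c,c'$. The number of tests is linear in the number of candidates.

The next lemma restates the correctness of 2U [5].

**Lemma 2.** The two vectors of a message are feasible, and are obtained from tables of endpoints. Every feasible vector of the edge is a nonnegative combination of them.

PROOF. Use induction on the number of units behind the edge. The incoming messages depend on disjoint sets of tables, so every candidate is feasible and comes from endpoints.

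By multilinearity, any feasible vector is a nonnegative combination of outputs computed from vectors of the incoming messages and an admissible table. Fix those incoming vectors at a table unit. Towards $X_i$, the output is $(A-t,t)$, where $A$ is fixed and $t$ is a nonnegative combination of the entries $P[X_i=1\mid u]$. This output lies between two candidates.

Towards parent $j$, let $\lambda$ be the vector entering on the edge of $X_i$. Coordinate $x$ of the output is
$$\lambda_0(A-t_x)+\lambda_1t_x, \tag{3}$$
where $A$ is fixed and $t_x$ is a nonnegative combination of the entries with $u_j=x$. This output lies in the rectangle spanned by four candidates.

Finally, every candidate lies in the cone spanned by the two with extreme $\rho$. ∎

By (1), the posterior bounds of node $i$ are $\rho(m^-)$ and $\rho(m^+)$ for the message entering its query unit. Messages are integer vectors, so **the bounds have denominators at most $2^B$**.

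### 3.2 Reasons Behind the New Algorithm

In [5], each of the roughly $2^d$ candidates is evaluated as a separate sum of $2^d$ terms. Section 3.3 shares this work among the candidates.

The length of the messages is a more serious obstacle. Consider a chain in which $X_1=1$ and each variable copies the previous one with probability $3/4$. Then
$$P[X_k=1]=\tfrac12+2^{-k}. \tag{4}$$
Writing down all the exact messages takes $\Omega(n^2)$ bits, even after reducing the fractions. The same holds for writing down all the exact posterior bounds.

A faster algorithm must therefore leave most messages uncomputed. Ordinary rounding does not suffice, because a test in (2) may depend on the last digit of a message.

### 3.3 Derivation of the Local Formulas

Consider a table unit with $k$ parents. Let $G_j$ be the $2\times2$ matrix whose rows are the two vectors received from parent $j$. Let $\theta\in\mathbb Z^{\{0,1\}^k}$ be the array of lower numerators, the array of upper numerators, or the constant array $Q_i$.

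The values $t$ and $A$ of all candidates towards $X_i$ are the entries of the three arrays
$$(G_1\otimes\cdots\otimes G_k)\,\theta. \tag{5}$$
The values $t_x$ and $A$ in (3) are obtained by replacing $G_j$ with the identity matrix.

**Lemma 3.** One message of the unit takes $O((k+1)2^k)$ additions, subtractions, multiplications and sign tests. If divisions are allowed and all incoming messages are known, the same bound holds for all its outgoing messages together.

PROOF. Apply the factors of (5) one at a time, as in [15]. Each acts on $2^{k-1}$ pairs of entries. There are at most $2^{k+2}$ candidates, which proves the first claim.

For the second, note that the two vectors of a message are either linearly independent or equal, by the selection rule. Hence there is an invertible $2\times2$ matrix $H_j$ that has every nonzero row of $G_j$ among its rows.

Compute $(H_1\otimes\cdots\otimes H_k)\theta$ once. For each $j$, apply $H_j^{-1}$ along coordinate $j$, at cost $O(2^k)$. Every value needed towards parent $j$ is an entry of the resulting array, or is zero because a zero vector was chosen. ∎

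## 4 Propagation by Surrogates

The tests (2) are not linear in the messages. However, in a part of the tree with two incoming messages, all the tests belong to one space of polynomials of fixed dimension. Evaluation at the incoming messages is a linear functional on that space, and this functional can be shortened.

### 4.1 Surrogates of a Pair of Messages

Let $y$ and $z$ be two groups of four variables. Let $\mathcal P$ be the set of integer polynomials of degree at most two in $y$ and at most two in $z$. It is spanned by $15^2=225$ monomials. The norm $\|f\|$ of a polynomial is the sum of the absolute values of its coefficients, and it satisfies $\|fg\|\le\|f\|\,\|g\|$.

**Definition 4.** A *surrogate of order $h$* for a point $(y^\circ,z^\circ)$ is a linear map $\sigma:\mathcal P\to\mathbb Z$ such that
$$\operatorname{sign}\sigma(f)=\operatorname{sign}f(y^\circ,z^\circ)\qquad\text{whenever }\|f\|\le2^h .$$
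It is stored as its values on the monomials.

A surrogate need not be the evaluation at any point. The following version of the rounding of Frank and Tardos [7] is proved in the appendix.

**Theorem 5.** Fix $r$. Given $x\in\mathbb Z^r$ with entries of at most $\beta$ bits and an integer $h\ge1$, one can compute $x'\in\mathbb Z^r$ with entries of $O(h)$ bits such that
$$\operatorname{sign}\langle c,x'\rangle=\operatorname{sign}\langle c,x\rangle\qquad\text{for all }c\in\mathbb Z^r\text{ with }\|c\|_1\le2^h .$$
The cost is $O(t\log^2t)$ bit operations, where $t=\beta+h$.

With $r=225$, any surrogate of order $h$ can thus be shortened to $O(h)$ bits.

### 4.2 Derivation of the Algorithm

#### 4.2.1 Clusters

Root $\mathcal T$ at an evidence unit, and let $\mathcal T_v$ be the subtree with root $v$. A *cluster* is a set of units of the form $\mathcal T_v$, or of the form $\mathcal T_v\setminus\mathcal T_u$ with $u$ strictly below $v$. Its *top edge* is the edge above $v$, if there is one. In the second case it also has a *bottom edge*, the one above $u$.

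The *inputs* $y^\circ$ and $z^\circ$ of a cluster are the messages entering through its top and bottom edges. A missing input is set to zero.

Each cluster $K$ is split by removing one unit $s$, its *pivot*.

- If $K=\mathcal T_v$, take for $s$ the lowest unit with $|\mathcal T_s|>|K|/2$.
- If $K=\mathcal T_v\setminus\mathcal T_u$, take for $s$ the lowest unit on the path from $v$ to $u$ with $|\mathcal T_s\setminus\mathcal T_u|>|K|/2$.

The components that remain are clusters, called the *parts* of $K$. The *upper part* lies above $s$. The *lower part* lies between $s$ and the bottom edge. The others are *side parts*, and they have no bottom edge. Any of these may be absent.

In the first case, all parts have at most $|K|/2$ units. In the second case this holds for the upper and lower parts, and the side parts fall under the first case. Starting from $\mathcal T$, the recursion therefore has depth $O(\log n)$. Clusters at the same depth are disjoint, and every unit is a pivot exactly once.

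#### 4.2.2 Formulas for the Messages

Let $p_i\ge1$ be the precision requested at node $i$. Give the table unit of $i$ weight $b_i+d_i$, give its query unit weight $p_i$, and give every other unit weight 1. Write $w(K)$ for the total weight of a set $K$ of units, and put
$$h(K)=2w(K)+1 .$$

At a unit of weight $w$, each coordinate of a candidate is a multilinear form in the incoming vectors. Its coefficients are nonnegative integers with sum at most $2^w$.

Consider a message or a candidate on an edge incident to a cluster $K$. Once the selections behind it in $K$ are known, composing these forms expresses its coordinates as polynomials in the inputs $y,z$ of $K$. These polynomials are its *formula in $K$*. The inputs themselves have formulas $y$ and $z$. Induction on the tree gives two properties.

**(F1)** A formula has degree at most one in $y$ and at most one in $z$. It involves an input only if that input enters behind the edge, or on the edge itself in the same direction.

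**(F2)** Each coordinate has norm at most $2^{w(J)}$, where $J$ is the set of units of $K$ behind the edge.

In particular, a formula is described by a constant number of integers of $O(w(K))$ bits.

**Lemma 6.** Let $\sigma$ be a surrogate of order $h(K)$ for the inputs of $K$.

(a) Applying $\sigma$ to the tests (2), written with formulas in $K$, gives their exact signs.

(b) Let $K'$ be a part of $K$ whose inputs have formulas $Y,Z$ in $K$. Then $\sigma'(f)=\sigma(f(Y,Z))$ is a surrogate of order $h(K')$ for the inputs of $K'$.

(c) Suppose $K$ contains the query unit of $i$. Let $(f_0,f_1)$ be the formula of one vector $m$ of the message entering that unit. Then $m=0$ if and only if $\sigma(f_0+f_1)=0$. Otherwise $\sigma(f_1)/\sigma(f_0+f_1)$ is $p_i$-faithful to $\rho(m)$.

PROOF. (a) By (F1) the tests belong to $\mathcal P$. By (F2) their norms are at most $2^{2w(K)+1}$.

(b) The regions behind the two inputs of $K'$ are disjoint from each other and from $K'$. By (F1), each of the groups $y,z$ occurs in at most one of $Y,Z$, with degree at most one. Hence $f(Y,Z)\in\mathcal P$ for $f\in\mathcal P$. By (F2),
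$$\|f(Y,Z)\|\le2^{2(w(K)-w(K'))}\|f\|,$$
which is at most $2^{h(K)}$ when $\|f\|\le2^{h(K')}$.

(c) By (F2), $\|f_0\|$ and $\|f_1\|$ are at most $2^{w(K)-p_i}$. For $0\le a\le q\le2^{p_i}$, the polynomials $f_0+f_1$ and $(q-a)f_1-af_0$ therefore have norm at most $2^{w(K)}$. So $\sigma$ gives their exact signs. The first sign decides whether $m=0$, and the second compares $\rho(m)$ with $a/q$. ∎

### 4.3 Summary of the Algorithm

The algorithm makes two passes. Each starts at $K=\mathcal T$ with $\sigma(f)=f(0,0)$. To *call* a part $K'$ with formulas $(Y,Z)$ means to form $\sigma'$ as in lemma 6(b), shorten it by theorem 5 with $h=h(K')$, and recur on $K'$.

**Upward pass on $K$.** Upward messages do not depend on top inputs, so in this pass all top inputs are replaced by zero. Parts (a) and (b) of lemma 6 hold with the same proof.

1. Call the side parts with $(0,0)$ and the lower part with $(0,z)$. The formulas of all messages reaching the pivot from below are now known.
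2. Unless the pivot is the root, form its upward candidates as formulas, by (3) and (5). Select with $\sigma$, and let $Z$ be the formula of the resulting message. Store the formulas from steps 1 and 2.
3. Call the upper part with $(0,Z)$. If $K$ has a top edge, return the formula of the message leaving through it. This is obtained by substituting $Z$ into the formula returned by the upper part, or is $Z$ if that part is absent.

**Downward pass on $K$.**

1. Call the upper part with $(y,Z)$, where $Z$ was stored above. The formulas of all messages reaching the pivot are now known.
2. If the pivot is a query unit, output the two ratios of lemma 6(c), or report that the evidence is impossible. Otherwise form the candidates for each downward message of the pivot, and select with $\sigma$.
3. Call each side part with $(Y,0)$ and the lower part with $(Y,z)$. In each call, $Y$ is the formula of the message that the pivot sends to that part.
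4. If $K$ has a bottom edge, return the formula of the message leaving through it, obtained by substitution as before.

By induction on the order of execution, every call receives a valid surrogate and every selection is the one defined in section 3.1. By lemmas 2 and 6(c), the outputs at node $i$ are $p_i$-faithful to its posterior bounds.

Following the stored selections backwards from a query unit also gives tables of endpoints that attain either bound.

## 5 Computational Complexity

All statements in this section concern the binary interval polytrees of section 2, with arbitrary evidence.

**Theorem 7.** The exact posterior bounds of all nodes can be computed with
$$O\Big(\sum_i(d_i+1)2^{d_i}\Big)=O(S\log S)$$
arithmetic operations and comparisons.

PROOF. Pass the messages explicitly towards the root of $\mathcal T$ and then back. Each unit sends one message in the first phase, and the others when all its incoming messages are known. Apply lemma 3 to the table units. Every other unit costs $O(1)$. ∎

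The main result accounts for the length of the numbers.

**Theorem 8.** Let $p_1,\dots,p_n\ge1$ be integers, and put $W=B+\sum_ip_i$. Numbers that are $p_i$-faithful to the two posterior bounds of node $i$, for all $i$ together, can be computed deterministically in
$$O(d^2\,2^d\,W\log^3W)$$
bit operations. At every node with $p_i\ge B$, they are the exact bounds.

PROOF. Correctness was shown in section 4.3. The last claim holds because the bounds have denominators at most $2^B$.

Consider the work done at a cluster $K$, excluding the recursion. Its surrogate and its formulas consist of integers of $O(w(K))$ bits. The same is true of the intermediate polynomials in (5), which obey the same degree and norm bounds as the candidates.

The pivot sends at most $d+2$ messages. By the division-free part of lemma 3, they cost $O(d^22^d)$ operations on such integers. There are at most $d+2$ parts. Each requires a constant number of further operations and one use of theorem 5. The work at $K$ is thus $O(d^22^d\,w(K)\log^2W)$.

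Since $\sum_id_i=n-1$, we have $w(\mathcal T)=O(W)$. Clusters at equal depth are disjoint, so $\sum_Kw(K)=O(W\log n)$. Building the clusters takes $O(n\log n)$ steps on indices of $O(\log n)$ bits. As $n\le W$, the bound follows. ∎

**Corollary 9.** For $b$-bit endpoints, the exact bounds of one chosen node and the correctly rounded $b$-bit bounds of all nodes take $O(d^22^d\,nb\log^3(nb))$ bit operations. For fixed $d$ and arbitrary rational endpoints, the exact bounds of one node take $O(\ell\log^3\ell)$ bit operations, where $\ell$ is the input length.

PROOF. Take $p_i=B$ at the chosen node. At the other nodes take $p_i=b$ in the first case and $p_i=1$ in the second. ∎

The first of these bounds is optimal up to a factor $O(d^3\log^3(nb))$.

**Proposition 10.** Let $n=kd+1$ with $k\ge1$, and let $b\ge4$. On some network with these parameters, every deterministic algorithm for an exact lower bound reads at least $k2^d(b-3)$ input bits.

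PROOF. Take a chain $X_0\to\dots\to X_k$, and give each of $X_1,\dots,X_k$ its own $d-1$ further root parents. All roots have probability $1/2$, and there is no evidence. The interval of $X_j$ is $[1/8,3/8]$ when $X_{j-1}=0$ and $[5/8,7/8]$ when $X_{j-1}=1$.

The probability $P[X_j=1]$ is strictly increasing in $P[X_{j-1}=1]$ and in every entry of the table of $X_j$. Now change any bit after the third binary place of a lower endpoint in these $k$ tables. The input remains valid, and the lower bound of $X_k$ strictly increases. Every such bit must therefore be read. ∎

The last result removes the dependence of the parallel time on the longest path. Its proof is in the appendix.

**Theorem 11.** The exact posterior bounds of all nodes can be computed in time polylogarithmic in the input length, with polynomially many processors. That is, the problem belongs to NC. No bound on $d$ is required.

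## 6 A Numerical Example

Let $U$ be the hundredth variable of the chain in (4). Let $V$ be a root with $P[V=1]\in[1/4,3/4]$, and let $X$ be the exclusive or of $U$ and $V$. There is no evidence.

Both vectors sent by $U$ are proportional to $(z_0,z_1)=(a-1,a+1)$, where $a=2^{99}$. The vectors sent by $V$ are $(3,1)$ and $(1,3)$. By (5), the distinct candidates for $X$ are
$$c=(3z_0+z_1,\;z_0+3z_1),\qquad c'=(z_0+3z_1,\;3z_0+z_1).$$
The test that orders them is $c_0c_1'-c_1c_0'=8z_0^2-8z_1^2$, of norm 16.

For brevity, keep only the three monomials needed here:
$$(z_0^2,\;z_0z_1,\;z_1^2)=a^2(1,1,1)+2a(-1,0,1)+(1,-1,1).$$
For an integer linear form of norm at most 16, the sign is decided by the first of the three vectors on which the form does not vanish. The same is true of
$$1000(1,1,1)+20(-1,0,1)+(1,-1,1)=(981,\;999,\;1021).$$
These three numbers serve as a surrogate of order 4 on these monomials. They do not come from any message, since $981\cdot1021\ne999^2$.

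The test gives $8(981-1021)<0$, so $c'$ is selected for the lower bound and $c$ for the upper bound. The exact interval is indeed
$$\big[\tfrac12-2^{-101},\;\tfrac12+2^{-101}\big].$$
Rounding the message of $U$ to double precision would make the two candidates equal and reduce this interval to a point.

## 7 Discussion

The linear operation count of 2U assumes a fixed number of parents and exact arithmetic at unit cost. Theorem 7 removes the first assumption, at the price of a logarithmic factor. For a fixed number of parents, theorem 8 removes the second, at the price of three logarithmic factors. In general it saves a factor $2^dn$ over 2U, up to polylogarithmic terms. Theorem 11 shows that long paths do not force sequential propagation.

The results have limits.

- They concern binary polytrees, as 2U does. Networks with loops are not treated.
- Theorem 8 is nearly optimal in terms of $n$, $d$ and $b$. For a network with one very large table and many small ones, $2^dB$ can be much larger than the input length.
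- The local computation of section 3.3 has small constants, but those of theorem 5 are very large. No practical speed is claimed for the propagation by surrogates.
- The parallel algorithm uses many more processors than 2U. Whether polylogarithmic time can be combined with nearly linear work is left open.

## 8 Appendix

The following lemma is needed for theorem 5. It uses Schönhage's result [14] that the continued fraction of a quotient of $t$-bit integers can be computed in $O(M(t)\log t)$ bit operations.

**Lemma 12.** Fix $r$. Given $\alpha\in\mathbb Q^r$ and an integer $N\ge2$, of total length $t$, one can find in $O(t\log^2t)$ bit operations an integer $q$ with $1\le q\le N^{2^r}$ such that every $q\alpha_j$ is within $1/N$ of an integer.

PROOF. For a rational $\gamma$ and an integer $R\ge1$, take the last convergent of $\gamma$ whose denominator $q$ is at most $R$. Then $q\gamma$ is within $1/R$ of an integer. To find this convergent, build the balanced product tree of the $2\times2$ matrices of the partial quotients, and descend it. For data of length $O(t)$, the cost is $O(M(t)\log t)$.

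Put $R_j=N^{2^{r-j}}$. For $j=1,\dots,r$, apply this step to $\gamma=q_1\cdots q_{j-1}\alpha_j$ with $R=R_j$, and call the result $q_j$. The product $q=q_1\cdots q_r$ is at most $N^{2^r-1}$. The distance of $q\alpha_j$ from the integers is at most $R_j^{-1}\prod_{k>j}R_k=1/N$. ∎

**Proof of Theorem 5.** The recursion is that of [7], on the number of nonzero entries of $x$. If $x=0$, return $0$.

Otherwise put $\mu=\|x\|_\infty$, and apply lemma 12 to $x/\mu$ with $N=2^{h+1}$. Let $a$ be the integer vector nearest to $qx/\mu$, and put
$$\tilde x=qx-\mu a .$$
Then $\|\tilde x\|_\infty\le\mu/N$. The vector $\tilde x$ vanishes wherever $x_j=0$ or $|x_j|=\mu$, so it has fewer nonzero entries than $x$.

For an integer vector $c$ with $\|c\|_1\le2^h$,
$$q\langle c,x\rangle=\mu\langle c,a\rangle+\langle c,\tilde x\rangle,\qquad|\langle c,\tilde x\rangle|\le\mu/2 .$$
Hence $\langle c,x\rangle$ has the sign of $\langle c,a\rangle$ when this integer is nonzero, and the sign of $\langle c,\tilde x\rangle$ otherwise.

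Let $\tilde x'$ be the result of the recursion on $\tilde x$, and return
$$x'=\big(2^h\|\tilde x'\|_\infty+1\big)\,a+\tilde x' .$$
The sign of $\langle c,x'\rangle$ follows the same rule, so it equals the sign of $\langle c,x\rangle$.

Since $\|a\|_\infty\le q$, each of the at most $r$ levels adds $O(h)$ bits to the output. All intermediate numbers have $O(\beta+h)$ bits, which gives the stated cost. ∎

**Proof of Theorem 11.** The nodes are treated independently and in parallel. Fix one and root $\mathcal T$ at its query unit. Split the subtree below that unit into clusters as in section 4.2.1; this needs only subtree sizes. Every cluster now has a top edge.

*Lists.* Let $K$ have a bottom edge. Each choice of tables in $K$ gives a nonnegative $2\times2$ matrix, which maps the vector on the bottom edge to the vector on the top edge. Consider a list of such matrices obtained from endpoints. Their entries are integers of $O(B)$ bits. Call the list *sufficient* if, for every $x\ge0$, its images of $x$ span a cone containing the images of $x$ under all the matrices of $K$.

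The clusters are processed in $O(\log n)$ rounds, from the deepest upwards. A cluster with a bottom edge yields a sufficient list, and any other cluster yields a message with the properties of lemma 2.

If $K$ has no bottom edge, compute the upward message of the pivot. Apply the list of the upper part, if there is one, to its two vectors, and keep the extreme results.

If $K$ has a bottom edge, the messages of the side parts and the end tables give at most $2^{d+2}$ matrices. By the proof of lemma 2, they form a sufficient list for the pivot together with its side parts. Multiply this list in all ways by the lists of the upper and lower parts, using the identity for an absent part. By linearity, the products form a sufficient list for $K$. It remains to prune this list and to bound its size.

*Pruning.* Put $x(t)=(1-t,t)$. For a nonzero matrix $L$ of a list, the function $f_L(t)=\rho(Lx(t))$ is defined on $(0,1)$. It is a ratio of affine functions, so it is continuous and monotone. Two such functions that agree at infinitely many points are equal.

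Let $\varphi=\min_Lf_L$ and $\psi=\max_Lf_L$. Let $\kappa$ be the least number of intervals, possibly single points, that partition $(0,1)$ so that on each of them $\varphi$ and $\psi$ each coincide with one of the $f_L$. If the list has only zero matrices, keep one of them and put $\kappa=1$.

The polynomials $\det(Lx(t),L'x(t))$ have degree at most two. The roots of the nonzero ones cut $(0,1)$ into open cells, on each of which the order of the $f_L$ is constant. In particular, a list of $k$ matrices has $\kappa=O(k^2)$.

Keep the first minimizer and the first maximizer of each cell. Also keep two matrices that span the cone at $t=0$, and two that span it at $t=1$. By continuity, $\varphi$ and $\psi$ are unchanged, so the list remains sufficient.

Every cell shares infinitely many points with one of the $\kappa$ intervals. Hence the minimizer kept for the cell is the first matrix whose function is the one that gives $\varphi$ on that interval, and likewise for the maximizer. At most $2\kappa+4$ matrices are therefore kept. The functions of every interval with more than one point are kept, so $\kappa$ does not increase.

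*Growth.* Suppose a list with parameter $\kappa$ is applied first and a list with parameter $\kappa'$ second. We claim that their product has parameter at most $325\max(\kappa,\kappa')$. This is clear if either list has only zero matrices.

Otherwise, $[0,1]$ splits into $\kappa'+2$ intervals, on each of which two fixed matrices of the second list span its cone. Let $\varphi,\psi$ belong to the first list. The sets $\{\varphi\ge a\}$ and $\{\varphi>a\}$ are intersections of intervals, so they are intervals. The preimage of any interval under $\varphi$ is a difference of two such sets, and thus consists of at most two intervals. The same holds for $\psi$, using sublevel sets.

Pull the second partition back by $\varphi$ and by $\psi$, and overlay both results with the first partition. This gives at most $\kappa+4(\kappa'+2)$ intervals. On each of them, four fixed products span the output cone. Their six determinants have at most twelve isolated roots, which cut the interval into at most 25 pieces of constant order. The product therefore has parameter at most $25(\kappa+4\kappa'+8)$, and the claim follows.

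The list of a pivot has parameter $O(4^d)$. Each round multiplies the largest parameter by at most a constant. After $O(\log n)$ rounds, all pruned lists have size $4^dn^{O(1)}$, which is polynomial in the input length.

Each round consists of polynomially many sums and products of integers of polynomial length, together with comparing and sorting roots of quadratics. These operations are in NC. The last round gives the message entering the query unit, and with it the exact posterior bounds. ∎
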